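\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bw}{\widetilde{w}}

\title{A Short Proof of Rank-Realizability\\ for WSTL Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a Weighted Signal Temporal Logic (WSTL) formula can be tuned so that its robustness ranks signals by preference. Karagulle, Cardona, Ozay, and Vasile gave a certificate that every ranking of a signal set is obtainable in this way: a valuation that ties all signals and gives each its own unique critical path. We prove their theorem in one paragraph, from the observation that a small change of weights creates no new ties. A second short argument derives the Mixed-Integer Linear Program (MILP) form of the theorem directly from its constraints, with a sharp range of attainable robustness values. Like the original argument, both proofs use base weights that can be adjusted separately. When weights are instead shared across time, we show that the theorem is false and that an affine independence test repairs it.
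\end{abstract}

\section{Introduction}
Weighted Signal Temporal Logic (WSTL) expresses priorities among the parts of a specification through positive weights \cite{wstl}. Weights never change whether a signal satisfies the specification, so they can be learned from human preferences without giving up safety \cite{spl,sopl}. This raises the question of which preferences a formula can represent. Karagulle, Cardona, Ozay, and Vasile \cite{source} call a formula \emph{rank-realizable} over a signal set if its weights can produce every ranking of that set. Their main theorem \cite[Thm.~2]{source} certifies this property by a single valuation, and \cite[Thm.~4]{source} turns the certificate into a Mixed-Integer Linear Program (MILP).

To our knowledge, the sketches in \cite{source} are the only earlier proofs. They show that each signal's critical path survives a perturbation of the weights. This requires isolating a unique optimizer at every operator on the path and bounding its distance to the competing subformulas. A separate theorem then passes from local independence of the robustness values to rankings. The MILP form rests on all of this and on a correctness theorem for the encoding.

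This paper keeps the idea of perturbing a tie, which is due to \cite{source}, and reasons about the \emph{non-critical} paths instead. They stay non-critical by continuity, and some path must be critical, so the original one is. No margin is computed, and $\min$ and $\max$ need not be distinguished (Thm.~\ref{thm:main}). For the MILP, the binary variables supply matching upper and lower bounds on the perturbed robustness, so critical paths are not needed at all (Thm.~\ref{thm:milp}).

One hypothesis has to be made explicit. The definition of base weights in \cite{source} has a weight for every subformula-time pair, and the proof there adjusts base weights separately. In that setting we prove both theorems in full. However, \cite[Ex.~2]{source} reuses the same weights at different times. Under that convention both statements are false (Ex.~\ref{ex:counter}), and we give the exact condition under which the perturbation succeeds (Thm.~\ref{thm:shared}).

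Our tools are elementary and have precedents. That no new piece becomes active near a given point is standard for piecewise differentiable functions \cite{scholtes}. The two bounds in the MILP proof mirror the fact that a minterm and a maxterm of a read-once formula share exactly one variable, part of a theorem of Gurvich \cite{readonce}. Thm.~\ref{thm:shared} reduces to ordering points by linear functionals, as studied by Cover \cite{cover}; a related link between Jacobian rank and local shattering appears in \cite{gl}. The proofs below invoke none of these results and none from \cite{source}.

\section{Preliminaries}
A signal $s$ assigns a vector $s(t)\in\R^m$, with coordinates $s^j(t)$, to each discrete time $t$ in a finite range covering the horizon of the formula. A predicate $\mu$ is an inequality $h_\mu(s(t))\ge0$. As in \cite{source}, the weighted robustness is given by $r(s,\top,t)=\infty$, $r(s,\mu,t)=h_\mu(s(t))$, $r(s,\lnot\phi,t)=-r(s,\phi,t)$, and
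\begin{align*}
r(s,\textstyle\bigwedge^{w}_{k}\phi_k,t)&=\min_k\, w_k\,r(s,\phi_k,t),\\
r(s,\square^{w}_{[a,b]}\phi,t)&=\min_{a\le k\le b} w_k\,r(s,\phi,t+k),\\
r(s,\phi\,\mathbf{U}^{w,w'}_{[a,b]}\psi,t)&=\max_{a\le k\le b}\min\big(w_k\min_{0\le j\le k}r(s,\phi,t+j),\\
&\hspace{6.5em} w'_k\,r(s,\psi,t+k)\big).
\end{align*}
Disjunction and Eventually use the first two lines with $\max$ in place of $\min$. Formulas are in positive normal form, with negations absorbed into the predicates. The weights are parameters. A \emph{valuation} $\w\in\R^p_{>0}$ fixes them, and $r(s,\phi_{\w})$ denotes the resulting robustness at time $0$.

\section{Expressivity of WSTL for Ranking}
Fix a formula $\phi$ and signals $\X=\{s_1,\dots,s_d\}$. A \emph{ranking} is a permutation $\sigma$ of $\{1,\dots,d\}$.

\begin{definition}[Rank-realizability and rank-capacity \cite{source}]
A valuation $\w$ \emph{realizes} $\sigma$ if
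\[
r(s_{\sigma(1)},\phi_{\w})>\dots>r(s_{\sigma(d)},\phi_{\w}).
\]
The formula is \emph{rank-realizable} over $\X$ if each ranking is realized by some valuation. Its \emph{rank-capacity} $\mathrm{RC}(\phi)$ is the largest size of such a set $\X$.
\end{definition}

\section{Rank-Realizability of WSTL Formulas}
We recall the two notions from \cite{source} that are needed to state the certificate, and then prove that it suffices.

\paragraph{Base weights}
Unrolling the robustness recursion gives a finite tree $\T$ whose internal nodes are $\min$ or $\max$ operations. Each leaf $\ell$ is one occurrence of a predicate-time pair $(\mu,t)$, for which we write $h_\ell(s)=h_\mu(s(t))$, or of a Boolean constant, for which $h_\ell=\pm\infty$. The \emph{base weight} $\bw_\ell$ is the product of the weights between the root and $\ell$. Define the \emph{value} of a leaf as $\bw_\ell h_\ell(s)$, and that of an internal node as the minimum or maximum of the values of its children. Positive factors distribute over $\min$ and $\max$, so the root has value $r(s,\phi_{\w})$.

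We call the base weights \emph{free} if every positive vector $(\bw_\ell)_\ell$ comes from some valuation. This holds when each subformula-time pair has its own weight, as in the notation of \cite[Defn.~3]{source}, because the weight of a leaf then enters no other base weight. It also holds when the base weights themselves are the parameters.

\paragraph{Critical path}
The robustness can be traced to a leaf by following an optimizer at each operation.

\begin{definition}[Critical path]
A root-to-leaf path is \emph{critical} for $s$ at $\w$ if all of its nodes have the same value.
\end{definition}

A critical path always exists, since each internal node has the value of one of its children. The certificate is as follows.

\begin{problem}\label{pb:cert}
Find a valuation $\w^\star$ at which
\begin{enumerate}
\item $r(s_i,\phi_{\w^\star})=1$ for every $i$,
\item each $s_i$ has exactly one critical path, with leaf $\ell_i$, and
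\item the leaves $\ell_1,\dots,\ell_d$ are distinct.
\end{enumerate}
\end{problem}

This is \cite[Pb.~2]{source}. The fourth condition there, that the base weights come from a valuation, is built into our statement.

\begin{theorem}[Rank-realizability; {\cite[Thm.~2]{source}}]\label{thm:main}
Let the base weights be free. If Pb.~\ref{pb:cert} has a solution, then $\phi$ is rank-realizable over $\X$.
\end{theorem}

\begin{proof}
The finitely many node values of $s_1,\dots,s_d$ are continuous functions of the base weights, with values in $[-\infty,\infty]$. So if the base weights of $\w$ are close enough to those of $\w^\star$, any two values that differ at $\w^\star$ also differ at $\w$. A critical path of $s_i$ at $\w$ is then critical at $\w^\star$, and hence ends at $\ell_i$. Since such a path exists,
\begin{equation}\label{eq:key}
r(s_i,\phi_{\w})=\bw_{\ell_i}h_{\ell_i}(s_i)=\bw_{\ell_i}/\bw^\star_{\ell_i}.
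\end{equation}
Given $\sigma$, multiply $\bw^\star_{\ell_{\sigma(k)}}$ by $\theta^k$ for each $k$, where $\theta<1$ is close to $1$. This is possible because the leaves are distinct and the base weights are free. By \eqref{eq:key}, $s_{\sigma(k)}$ now has robustness $\theta^k$, which realizes $\sigma$.
\end{proof}

The margin estimate that this proof avoids is delicate, because the competitors of one signal move when the weights of the other signals are adjusted.

\begin{example}\label{ex:margin}
Let $\phi=(s^1\ge0)\land(s^2\ge0)$, $s_1(0)=(1,\lambda)$, and $s_2(0)=(\lambda,1)$, where $\lambda>1$. Unit weights solve Pb.~\ref{pb:cert}. For every valuation,
\[
r(s_1,\phi_{\w})=\min(w_1,\lambda w_2)\le\lambda\, r(s_2,\phi_{\w}).
\]
For $\lambda=5/4$, the sketch in \cite{source} allows each robustness value to move independently by $1/4$, yet $(5/4,3/4)$ is not attainable. That argument therefore needs a smaller radius.
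\end{example}

\subsection{The MILP Certificate}
As in \cite{source}, assume that all signals in $\X$ have positive robustness. The program is written on pruned trees \cite{sopl}. Let $\T_i$ consist of the nodes that, together with all their ancestors, have positive value for $s_i$. The signs of the leaves determine the signs of all nodes, so $\T_i$ does not depend on $\w$. Within $\T_i$, a $\min$ node keeps all its children and a $\max$ node keeps all its maximizers. Pruning therefore changes no remaining value.

The variables are the logarithms of the weights, a margin $\varepsilon$, binary flags $\xi^i_u,\eta^i_u$ for the nodes $u$ of $\T_i$, and slacks $\delta^i_\ell\ge0$ for its leaves. The product $\zeta^i_\ell=\xi^i_\ell\eta^i_\ell$ is encoded by the usual three linear inequalities. With a large constant $M$, each leaf of $\T_i$ satisfies
\begin{equation}\label{eq:leaf}
\begin{aligned}
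\log(\bw_\ell h_\ell(s_i))+\delta^i_\ell&\le M(1-\xi^i_\ell),\\
\log(\bw_\ell h_\ell(s_i))-\delta^i_\ell&\ge -M(1-\eta^i_\ell),\\
\delta^i_\ell+M\zeta^i_\ell&\ge\varepsilon.
\end{aligned}
\end{equation}
For a leaf $\top$, we read \eqref{eq:leaf} as $\xi^i_\ell=0$. A $\min$ node $u$ with $n$ children $v$ in $\T_i$ satisfies
\begin{equation}\label{eq:node}
\begin{gathered}
\eta^i_v=\eta^i_u\ \text{ for all }v,\\
\xi^i_u\le\textstyle\sum_v\xi^i_v\le\xi^i_u+(n-1)(1-\eta^i_u),\\
\textstyle\sum_v\xi^i_v\le n\xi^i_u+\eta^i_u,
\end{gathered}
\end{equation}
and a $\max$ node satisfies the same constraints with $\xi$ and $\eta$ exchanged. Finally, for all $i$ and $\ell$,
\begin{equation}\label{eq:root}
\xi^i_{\mathrm{root}}=\eta^i_{\mathrm{root}}=1,\qquad
\textstyle\sum_{k:\,\ell\in\T_k}\zeta^k_\ell\le1.
\end{equation}
The MILP of \cite[Sec.~IV-B]{source} maximizes $\varepsilon$ subject to \eqref{eq:leaf}--\eqref{eq:root}.

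\begin{theorem}[MILP certificate; cf.\ {\cite[Thm.~4]{source}}]\label{thm:milp}
Let the base weights be free. If \eqref{eq:leaf}--\eqref{eq:root} has a solution with $\varepsilon>0$, then for each $y\in[1,e^\varepsilon]^d$ some valuation gives $r(s_i,\phi_{\w})=y_i$ for all $i$. In particular, $\phi$ is rank-realizable over $\X$.
\end{theorem}

\begin{proof}
Let $\w^\star$ be the valuation in the solution. Fix $i$, work in $\T_i$, and drop the superscripts. By \eqref{eq:node}, every internal node satisfies $\sum_v\xi_v\eta_v=\xi_u\eta_u$. (At a $\min$ node, both sides vanish if $\eta_u=0$, and $\sum_v\xi_v=\xi_u$ if $\eta_u=1$.) The root has both flags, so exactly one leaf $\ell_i$ has both. By \eqref{eq:leaf}, its value at $\w^\star$ is $1$, while any other leaf has value at most $e^{-\varepsilon}$ if $\xi=1$ and at least $e^{\varepsilon}$ if $\eta=1$.

Let $\w$ be any valuation whose ratios $q_\ell=\bw_\ell/\bw^\star_\ell$ are within a factor $e^\varepsilon$ of one another. At $\w$, every leaf with $\xi=1$ has value at most $q_{\ell_i}$. This bound passes up to the root, because a $\min$ node with $\xi=1$ has a child with $\xi=1$, and a $\max$ node with $\xi=1$ has only such children. Symmetrically, the flags $\eta$ carry the lower bound $q_{\ell_i}$ to the root. Thus $r(s_i,\phi_{\w})=q_{\ell_i}$, which is \eqref{eq:key}. The leaves $\ell_i$ are distinct by \eqref{eq:root}, so we may take $q_{\ell_i}=y_i$, and $q_\ell=1$ elsewhere.
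\end{proof}

The endpoint $e^\varepsilon$ cannot be increased. In Ex.~\ref{ex:margin}, take unit weights, set $\eta=1$ everywhere, and set $\xi=1$ exactly on the critical path. Slack $0$ at the critical leaf and $\log\lambda$ elsewhere gives a solution with $e^\varepsilon=\lambda$, and the ratio of the two robustness values never exceeds $\lambda$.

\subsection{Formulas with Shared Weights}
If an operator uses the same weights at every time at which it is evaluated, the base weights need not be free. The same applies if the operands of the inner minimum of Until are left without weights of their own. The certificate can then fail, even for the formula and weights of \cite[Ex.~2]{source}.

\begin{example}\label{ex:counter}
Let $\phi=\square_{[0,1]}((s^1\ge0)\land(s^2\ge0))$, with temporal weights $\alpha_0,\alpha_1$ and conjunction weights $\beta_1,\beta_2$, so that
\[
r(s,\phi_{\w})=\min_{t\in\{0,1\},\,j\in\{1,2\}}\alpha_t\beta_j\,s^j(t).
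\]
Let $s_{tj}$ be the signal whose $j$th coordinate at time $t$ is $1$ and whose other three entries are $2$. Unit weights solve Pb.~\ref{pb:cert} for these four signals. With flags and slacks chosen as above, they also satisfy \eqref{eq:leaf}--\eqref{eq:root} with $\varepsilon=\log2$. However, for every valuation,
\[
r(s_{tj},\phi_{\w})=\min(\alpha_t\beta_j,\,2\gamma),\qquad
\gamma=\min_{t',j'}\alpha_{t'}\beta_{j'}.
\]
Ranking $s_{01}$ above $s_{02}$ forces $\beta_1>\beta_2$, and ranking $s_{12}$ above $s_{11}$ forces $\beta_2>\beta_1$. So $\phi$ is not rank-realizable over these signals.
\end{example}

Neither derivation of \eqref{eq:key} used freeness, so that identity also tells us what is true for shared weights.

\begin{theorem}[Shared weights]\label{thm:shared}
Let the weights be shared in any way. Take $\w^\star$ and $\ell_1,\dots,\ell_d$ from a solution of Pb.~\ref{pb:cert}, or of \eqref{eq:leaf}--\eqref{eq:root} with $\varepsilon>0$. Let $a_i\in\mathbb{Z}^p$ count the occurrences of each parameter on the path to $\ell_i$. Then all rankings are realized in every neighborhood of $\w^\star$ if and only if $a_1,\dots,a_d$ are affinely independent.
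\end{theorem}

\begin{proof}
Write $w_j=w^\star_je^{z_j}$. For small $z\in\R^p$, \eqref{eq:key} reads $\log r(s_i,\phi_{\w})=a_i^Tz$. If the $a_i$ are affinely independent, the $d-1$ vectors $a_{\sigma(k)}-a_{\sigma(k+1)}$ are linearly independent. Some $z$ has inner product $1$ with each of them, and its small positive multiples realize $\sigma$.

Otherwise, there is $c\ne0$ with $\sum_ic_i=0$ and $\sum_ic_ia_i=0$. A weighted mean of the numbers $a_i^Tz$ with $c_i>0$ then equals a weighted mean of those with $c_i<0$. Hence no small $z$ ranks the whole first group above the second.
\end{proof}

Failures such as Ex.~\ref{ex:counter} require a numerical coincidence among the signals.

\begin{corollary}\label{cor:generic}
Let every $h_\mu$ be affine and nonconstant, and let the weights be shared in any way. For Lebesgue-almost every $(s_1,\dots,s_d)$, either certificate implies rank-realizability.
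\end{corollary}

\begin{proof}
If the implication fails, the $a_i$ are affinely dependent, and the vector $c$ above can be chosen integral. Since $\sum_ic_ia_i=0$ and $h_{\ell_i}(s_i)=1/\bw^\star_{\ell_i}>0$, we get $\prod_ih_{\ell_i}(s_i)^{c_i}=1$. If $c_k\ne0$, this confines $s_k$ to a hyperplane once the other signals are fixed. By Fubini's theorem, each of the countably many choices of $c$ and $\ell_1,\dots,\ell_d$ contributes a null set.
\end{proof}

\section{Rank-Capacity of WSTL Formulas}
The lower bounds in \cite[Thm.~5, Cor.~2]{source} come from letting the solver choose the signals too.

\begin{corollary}
Let the base weights be free. If \eqref{eq:leaf}--\eqref{eq:root}, with $s_1,\dots,s_d$ as additional unknowns, has a solution with $\varepsilon>0$, then $\mathrm{RC}(\phi)\ge d$.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:milp} to the signals in the solution. They are distinct because they can be strictly ranked.
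\end{proof}

The same holds for the program of \cite{source} without logarithms or pruning. There the flagged leaves other than $\ell_i$ have value at most $1-\varepsilon\le(1+\varepsilon)^{-1}$ or at least $1+\varepsilon$, so the proof of Thm.~\ref{thm:milp} applies with $1+\varepsilon$ in place of $e^\varepsilon$. With shared weights, a solver may return signals in the exceptional set of Cor.~\ref{cor:generic}, and its output should be checked with Thm.~\ref{thm:shared}.

\section{Conclusion, Limitations, and Future Work}
The rank-realizability theorem of \cite{source} comes down to identity \eqref{eq:key}: near a certificate, each signal's robustness is proportional to a single base weight. For critical paths, the identity holds because small perturbations create no ties. For the MILP, it holds because the two families of flags give the same bound from both sides. Free base weights then yield every ranking, and shared weights do so locally exactly when the vectors $a_i$ are affinely independent.

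We have shown only that the certificates are sufficient, and have not revisited the completeness of the encoding \cite[Thm.~3]{source}, which sufficiency does not use. Thm.~\ref{thm:shared} is local: when its test fails, distant valuations might still realize the missing rankings. Building the test into the MILP is a natural next step.

\end{document}
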